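\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\qf}{\tilde q_f}
\newcommand{\qp}{\tilde q_p}
\newcommand{\ku}{\kappa_u}
\newcommand{\ka}{\kappa_{ad}}
\newcommand{\cl}[1]{\left\langle #1\right\rangle}

\title{Equilibria of a Market with a Neutral and a Non-Neutral ISP:
A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lotfi, Sarkar, and Kesidis studied a game between a neutral Internet
Service Provider (ISP), a non-neutral ISP, a Content Provider (CP), and
End-Users (EUs). Their main results list five candidates for a pure
Sub-game Perfect Nash Equilibrium (SPNE), and show that one candidate is
the unique non-neutral SPNE when either transport cost is large. We give a
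short, self-contained analysis of the same game, under their tie-breaking
rules and their convention that the neutral ISP does not price below cost.
We prove the second result in full, with an explicit threshold and with
uniqueness among all pure SPNE outcomes. The first result is false as
printed: we exhibit an SPNE that is not on the list. We prove a corrected
list for all positive transport costs. Three candidates are kept, two never
occur, and a segment of candidates must be added. An SPNE on this segment
requires that the non-neutral ISP price below cost and that the CP be more
sensitive to quality than the EUs.
\end{abstract}

\section{Introduction}

In a two-part paper \cite{PartI,PartII}, Lotfi, Sarkar, and Kesidis
considered a Hotelling market \cite{Hotelling} in which one of two ISPs can
sell a premium quality to a CP. Part I solves the last three stages of the
game and treats small transport costs. Part II treats the remaining
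transport costs. It concludes that every SPNE is one of five candidates,
called (a)--(e), and that (c) is the only non-neutral SPNE when a transport
cost is large. Its proofs rest on the results of Part I and divide the
difference of the access fees into five regions. Verifying (c) then takes
eight classes of deviations, several with asymptotic sub-cases. We know of
no other argument for these results.

In this paper, we start again from the definition of the game and use no
result of either part. Three observations shorten the analysis. First, a CP
who buys the premium quality minimizes the product of the quality gap and
the share of the neutral ISP. This reduces the later stages to one lemma.
Second, the non-neutral ISP can always earn a positive payoff, which
excludes all neutral outcomes at once. Third, completing a square bounds
the payoff of a deviation without a search over regions.

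\subsection*{Analytical Results}

Throughout, strategies are pure and the conventions of
Section~\ref{sec:model} apply. Theorem~\ref{thm:list} lists the possible
SPNE for all positive transport costs. Theorem~\ref{thm:large} shows that
(c) is an SPNE outcome, and the only one, once the sum of the transport
costs passes an explicit threshold. Theorem~\ref{thm:bench} recovers the
benchmark in which both ISPs are neutral.

Theorem~\ref{thm:list} differs from the list in \cite{PartII} by necessity.
Candidate (d) is an endpoint of a segment of fee pairs. That endpoint is
never an SPNE, but other points of the segment can be. Apart from this
correction, we obtain every necessary condition in Theorems 1 and 3 of
\cite{PartII}.

The model, the thresholds on the fee difference, and the formulas for
(a)--(e) are due to \cite{PartI,PartII}. Our Lemma~\ref{lem:cont} condenses
and reproves the analysis of the later stages in \cite{PartI}. We also
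borrow from \cite{PartII} the deviations that identify (a) and those that
cross the two thresholds. The first-order conditions are the classical ones
for a Hotelling duopoly.

\subsection*{Numerical Results}

We work out two examples in exact arithmetic. The first has an SPNE outside
the five candidates. The second is the instance reported in \cite{PartII}
to have no SPNE, for which we supply a proof.

\subsection*{Organization of the Paper}

Section~\ref{sec:model} recalls the game. Sections~\ref{sec:spne} and
\ref{sec:bench} state the results, Section~\ref{sec:outcome} compares them
with the five candidates, and Section~\ref{sec:num} gives the examples. The
Appendices contain the proofs.

\begin{remark}
Numbered results of \cite{PartI,PartII} are cited from the arXiv versions,
and the correction concerns that text.
\end{remark}

\section{Model and Formulations}\label{sec:model}

The parameters are a marginal cost $c$, transport costs $t_N,t_{NoN}>0$,
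sensitivities $\ku,\ka>0$, and free and premium qualities $0<\qf<\qp$. The
neutral ISP is N and the non-neutral one is NoN. There are four stages.

\begin{enumerate}
\item The ISPs simultaneously choose fees $p_N\ge c$ and
$p_{NoN}\in\mathbb R$.
\item ISP NoN chooses a side-payment rate $\tilde p\in\mathbb R$.
\item The CP chooses $q_N\in\{0,\qf\}$ and $q_{NoN}\in\{0,\qf,\qp\}$. Put
$z=1$ if $q_{NoN}=\qp$, and $z=0$ otherwise.
\item EUs are uniform on $[0,1]$. The EU at $\xi$ joins N or NoN according
to the larger of $\ku q_N-t_N\xi-p_N$ and
$\ku q_{NoN}-t_{NoN}(1-\xi)-p_{NoN}$.
\end{enumerate}

With $n_N$ and $n_{NoN}=1-n_N$ the resulting shares, the payoffs are
\begin{align*}
\pi_N&=(p_N-c)n_N,\\
\pi_{NoN}&=(p_{NoN}-c)n_{NoN}+z\tilde p\,\qp,\\
\pi_{CP}&=\ka(n_Nq_N+n_{NoN}q_{NoN})-z\tilde p\,\qp.
\end{align*}
The restriction $p_N\ge c$ is the convention of \cite{PartI,PartII}, which
allow $p_{NoN}<c$. We also adopt Assumptions 1--6 of \cite{PartI}, in their
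order of priority:

\begin{itemize}
\item[T1.] The CP uses only quality pairs under which an ISP without EUs
has quality zero.
\item[T2.] An indifferent CP prefers $z=1$.
\item[T3.] Next, she prefers both ISPs to have EUs, and then both qualities
to be positive.
\item[T4.] If one ISP is to serve everybody, she prefers the cheaper one.
\item[T5.] An ISP NoN that is indifferent in Stage 2 induces $z=0$.
\end{itemize}

We write
\begin{gather*}
u=p_N-c,\quad v=p_{NoN}-c,\quad \Delta p=v-u,\\
T=t_N+t_{NoN},\quad \delta=\qp-\qf,\quad \kappa=\ku+\ka,
\end{gather*}
and $\cl{s}=\min\{1,\max\{0,s\}\}$.

\section{The Sub-Game Perfect Nash Equilibrium}\label{sec:spne}

\subsection*{Stages 4 to 2: Shares, qualities, and the side-payment}

Suppose the quality gap is $d=q_{NoN}-q_N$. Locating the indifferent EU
shows that the shares of N and NoN are
\begin{equation}\label{eq:share}
x(d)=\cl{\frac{t_{NoN}-\ku d+\Delta p}{T}},\quad y(d)=1-x(d).
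\end{equation}
Only the gaps $0$, $\delta$, and $\qp$ will matter. For these, define
\begin{equation}\label{eq:Pi}
\begin{aligned}
\Pi(0)&=v\,y(0),\\
\Pi(\delta)&=(v+\ka\delta)\,y(\delta),\\
\Pi(\qp)&=(v+\ka\qp)\,y(\qp)-\ka\qf .
\end{aligned}
\end{equation}
All of these are continuous functions of the fees. Let $I=[L,R)$, where
\[
L=\ku(\qp+\delta)-t_{NoN},\qquad R=t_N+\ku\delta .
\]
Thus $\Delta p\in I$ if and only if $\ku\qp/T\le x(\delta)<1$, and $I$ is
empty when $T\le\ku\qp$. Put $g=\delta$ if $\Delta p\in I$, and $g=\qp$
otherwise.

\begin{lemma}\label{lem:cont}
After any fees, ISP NoN earns $\max\{\Pi(0),\Pi(g)\}$. If $\Pi(g)>\Pi(0)$,
then $z=1$, the qualities are $(\qp-g,\qp)$, $n_N=x(g)$, and
$\tilde p\,\qp=\ka(\delta-g\,x(g))$. Otherwise $z=0$ and $n_N=x(0)$.
Moreover, $z=1$ whenever $v\ge0$ and $y(\delta)>0$.
\end{lemma}

\subsection*{Stage 1: The access fees}

For a fixed gap $d$, the Hotelling shares and margins are
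\begin{equation}\label{eq:star}
\begin{aligned}
x^*(d)&=\frac{T+t_{NoN}-\kappa d}{3T}, & y^*(d)&=1-x^*(d),\\
u^*(d)&=Tx^*(d), & v^*(d)&=Ty^*(d)-\ka d .
\end{aligned}
\end{equation}
The first theorem gives necessary conditions for an SPNE.

\begin{theorem}\label{thm:list}
Every SPNE has $z=1$ and $\Pi(g)>\Pi(0)$, and is of one of the following
types.
\begin{itemize}
\item[(a)] $g=\qp$, $u=0$, $v=\ku\qp-t_{NoN}$, and $n_N=0$. This requires
$T+t_{NoN}\le\kappa\qp$.
\item[(b)] $g=\qp$, $(u,v)=(u^*(\qp),v^*(\qp))$, $n_N=x^*(\qp)\in(0,1)$,
and $\Delta p$ lies outside the closure of $I$.
\item[(c)] $g=\delta$, $(u,v)=(u^*(\delta),v^*(\delta))$,
$n_N=x^*(\delta)\in(0,1)$, and $L<\Delta p<R$.
\item[(d$'$)] $g=\delta$, $\Delta p=L<R$, $n_N=\ku\qp/T$, and
$T-\ku\qp-\ka\delta\le v<0$. This requires $\ka>\ku$.
\end{itemize}
\end{theorem}

The second theorem gives existence and uniqueness when the inertia of EUs
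is high.

\begin{theorem}\label{thm:large}
If $t_N+t_{NoN}\ge9(\ku+\ka)\qp$, then an SPNE exists and its outcome is
unique. It is of type (c), so that
\begin{align*}
p_N&=c+\tfrac13\big(2t_{NoN}+t_N-\delta(\ku+\ka)\big),\\
p_{NoN}&=c+\tfrac13\big(t_{NoN}+2t_N+\delta(\ku-2\ka)\big).
\end{align*}
\end{theorem}

\begin{remark}
The hypothesis holds as soon as either transport cost is large, whatever
the other one is. Hence Theorem~\ref{thm:large} contains
\cite[Theorem 2]{PartII}. We have not optimized the constant $9$.
\end{remark}

\section{Benchmark Case: Two Neutral ISPs}\label{sec:bench}

The same argument with gap zero gives \cite[Theorem 4]{PartII}.

\begin{theorem}\label{thm:bench}
If $z=0$ is imposed, then the unique equilibrium fees are
$p_N=c+\frac13(2t_{NoN}+t_N)$ and $p_{NoN}=c+\frac13(2t_N+t_{NoN})$. The
qualities are $(\qf,\qf)$, and $n_N=x^*(0)$.
\end{theorem}

\section{The Outcome of the Game and Discussions}\label{sec:outcome}

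Lemma~\ref{lem:cont} and Theorem~\ref{thm:list} determine the rest of the
outcome.

\begin{corollary}
The qualities are $(0,\qp)$ in types (a) and (b), and $(\qf,\qp)$ in types
(c) and (d$'$). In every SPNE, $\tilde p=\ka(\delta-g\,n_N)/\qp$ and the CP
earns $\ka\qf$.
\end{corollary}

\textbf{Candidates (a), (b), and (c):} These are items 1--3 of
\cite[Theorem 1]{PartII}. The conditions (i)--(iii) attached there to items
2 and 3 follow from the location of $\Delta p$, from $0<x^*(g)<1$, and from
$\Pi(g)>\Pi(0)$.

\textbf{Candidate (d):} This is the point $\Delta p=L$, $v=0$. Part C-2 of
the proof in \cite{PartII} correctly obtains $v\le0$ when $\Delta p=L$. It
then infers $v=0$ because both payoffs increase when the fees rise with
$\Delta p$ fixed. Such a move needs both ISPs, so it is not a unilateral
deviation. This is how type (d$'$) was lost.

\textbf{Candidate (e):} This is the benchmark outcome, which
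\cite[Theorem 3]{PartII} identifies as the only possibility with $z=0$.
Theorem~\ref{thm:list} shows that neither (d) nor (e) is ever an SPNE, as
the simulations in \cite{PartII} had suggested.

Excluding type (d$'$) gives cases in which the printed list is valid.

\begin{corollary}
An SPNE is one of (a), (b), (c) if any of the following holds:
$p_{NoN}\ge c$; $\ka\le\ku$; $T\le\ku\qp$; or $T\ge\ku\qp+\ka\delta$.
\end{corollary}

\section{Numerical Results}\label{sec:num}

The first example satisfies the hypothesis $T>\ku\qp$ of
\cite[Theorem 1]{PartII} and contradicts its conclusion. The cost $c$ is
arbitrary in both examples.

\begin{theorem}\label{thm:counter}
Let $\ku=1$, $\ka=3$, $\qf=1$, $\qp=5$, $t_N=1$, and $t_{NoN}=14$. Then
$p_N=c+3$ and $p_{NoN}=c-2$ are the fees of an SPNE with $z=1$, which is
none of (a)--(e).
\end{theorem}

The second example, taken from \cite{PartII}, shows that existence can
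fail.

\begin{theorem}\label{thm:none}
Let $\ku=1$, $\ka=\frac12$, $\qf=1$, $\qp=\frac32$, $t_N=3$, and
$t_{NoN}=2$. Then there is no pure SPNE.
\end{theorem}

\appendices

\section{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

\begin{proof}
With $z=0$, the CP earns at most $\ka\qf$, with equality exactly when all
EUs receive $\qf$. If $0<x(0)<1$, she achieves this with $(\qf,\qf)$, which
T3 selects. Otherwise the cheaper ISP wins all EUs at equal qualities.
Offering $\qf$ only there is then optimal, no optimal pair splits the
market, and T4 applies. In both cases $n_N=x(0)$, and NoN earns $\Pi(0)$.

If $y(\qp)=0$, then T1 forbids $z=1$. The lemma holds in this case, since
$y(\delta)=0$ and $\Pi(g)=-\ka\qf<0=\Pi(0)$. Assume $y(\qp)>0$.

With $z=1$ and gap $d\in\{\delta,\qp\}$, the advertising revenue is
$\ka(\qp-d\,x(d))$. Hence the CP minimizes $d\,x(d)$, whatever $\tilde p$
is. If $x(\delta)\in\{0,1\}$, then T1 leaves only $d=\qp$. Otherwise
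$x(\qp)=\max\{0,x(\delta)-\ku\qf/T\}$, so
\[
\delta\,x(\delta)\le\qp\,x(\qp)\iff x(\delta)\ge\ku\qp/T,
\]
and T3 resolves a tie in favor of $\delta$. In all cases her choice is
$d=g$.

By T2, she therefore buys the premium quality exactly when
\[
\tilde p\,\qp\le S:=\ka(\delta-g\,x(g)).
\]
The best sale for NoN has $\tilde p\,\qp=S$ and yields $v\,y(g)+S=\Pi(g)$.
Any higher rate yields $\Pi(0)$. Rule T5 now gives all claims but the last.

If $y(\delta)>0$, then $g\,x(g)\le\delta\,x(\delta)$, both sides being zero
when $x(\delta)=0$. Thus $S\ge\ka\delta\,y(\delta)>0$. If also $v\ge0$,
then $\Pi(g)>v\,y(g)\ge\Pi(0)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:list}}\label{app:list}

\begin{proof}
Since $u\ge0$, the margin $v=t_N/2$ gives $\Pi(0)>0$. So NoN has a positive
payoff in any SPNE. If $z=0$, this forces $v>0$ and $y(\delta)\ge y(0)>0$,
contradicting Lemma~\ref{lem:cont}. Hence $z=1$, $\Pi(g)>\Pi(0)$, and
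$x(g)<1$.

By continuity, a small deviation that preserves $g$ also preserves $z=1$.
The payoffs after it are still given by $u\,x(g)$ and $\Pi(g)$. We first
treat the points where $g$ is locally constant, and then the two endpoints
of $I$.

\textbf{Case 1: $g$ is constant near $\Delta p$.} Suppose $x(g)>0$. Then
$u>0$, since otherwise N gains by a small increase. The first-order
conditions are
\begin{equation}\label{eq:foc}
u=Tx(g),\qquad v+\ka g=Ty(g).
\end{equation}
Substituting them in \eqref{eq:share} gives $x(g)=x^*(g)$. This is (b) or
(c).

Suppose $x(g)=0$, so that $g=\qp$ and $\Delta p\le\ku\qp-t_{NoN}$. Equality
holds, or else NoN could raise its fee without losing EUs. Then $u=0$, or
else a small cut would give N a positive payoff. The right derivative of
$\Pi(\qp)$ in $v$ is $1-(v+\ka\qp)/T$. It cannot be positive, so
$T+t_{NoN}\le\kappa\qp$. This is (a).

\textbf{Case 2: $\Delta p=R>L$.} If N raises its fee by a small
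$\epsilon>0$, then $g$ becomes $\delta$. Whatever $z$ becomes, the share of
N is at least $x(\delta)=1-\epsilon/T$. Its margin and its share both
increase, so this case is impossible.

\textbf{Case 3: $\Delta p=L<R$.} Here $g=\delta$, $x(\delta)=\ku\qp/T$, and
$x(\qp)=\ku\delta/T$. By \eqref{eq:Pi},
\[
\Pi(\qp)-\Pi(\delta)=v\,\ku\qf/T .
\]
Any cut in $v$ changes $g$ to $\qp$, so $v\le0$. A small increase in $v$
preserves $g$, so the derivative of $\Pi(\delta)$ is not positive:
\begin{equation}\label{eq:edge}
v+\ka\delta\ge T-\ku\qp .
\end{equation}
Since $L=v-u\le0$, we have $T>t_{NoN}\ge\ku(\qp+\delta)$. Together with
\eqref{eq:edge} and $v\le0$, this gives $\ka>\ku$.

Finally, if $v=0$, then $\Pi(\qp)=\Pi(\delta)$, and \eqref{eq:edge} gives
\[
T\,\frac{\partial\Pi(\qp)}{\partial v}
=T-\ku\delta-\ka\qp\le(\ku-\ka)\qf<0 .
\]
A small cut would be profitable. Hence $v<0$, and we have (d$'$).
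\end{proof}

\section{Proof of Theorems~\ref{thm:large} and \ref{thm:bench}}

We use two elementary facts. First, evaluating \eqref{eq:share} at $L$ and
$R$ shows that
\begin{equation}\label{eq:off}
\Delta p\notin I\ \Longrightarrow\
x(\qp)\le\frac{\ku\delta}{T}\ \text{ or }\ y(\qp)\le\frac{\ku\qf}{T}.
\end{equation}
Second, for all real $m$ and $s$,
\begin{equation}\label{eq:sq}
m\cl{2s-m/T}\le Ts^2 .
\end{equation}
Indeed, if the left side is positive, it is at most
$m(2s-m/T)=Ts^2-(m-Ts)^2/T$.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Since $T\ge9\kappa\qp$, for $d\in\{\delta,\qp\}$ we have
\begin{equation}\label{eq:mid}
\frac8{27}\le\frac{T-\kappa d}{3T}\le x^*(d)\le\frac23 .
\end{equation}

\textbf{Uniqueness.} Types (a) and (d$'$) require $T<\kappa\qp$. By
\eqref{eq:off}, type (b) requires one of the shares to be at most $1/9$,
contrary to \eqref{eq:mid}. Only (c) remains.

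\textbf{Existence.} Take $(u,v)=(u^*(\delta),v^*(\delta))$, and abbreviate
$x^*=x^*(\delta)$ and $y^*=y^*(\delta)$. Then $x(\delta)=x^*$. By
\eqref{eq:mid}, $\Delta p\in I$ and $v\ge T/3-\ka\delta>0$. So $z=1$ by
Lemma~\ref{lem:cont}, and the ISPs earn $T(x^*)^2$ and $T(y^*)^2$.

Let N deviate to $u'\ge0$. As $v>0$, Lemma~\ref{lem:cont} gives $z=1$ or
$x(\delta)=1$. In either case the share of N is at most
$x(\delta)=\cl{2x^*-u'/T}$. By \eqref{eq:sq}, N earns at most $T(x^*)^2$.

Let NoN deviate to $v'$, and put $m=v'+\ka\delta$. By \eqref{eq:sq},
\[
\Pi(\delta)=m\cl{2y^*-m/T}\le T(y^*)^2 .
\]
Also $\Pi(0)\le\max\{0,\Pi(\delta)\}$. It remains to bound $\Pi(\qp)$ when
$\Delta p\notin I$. We may assume $y:=y(\qp)>0$, since otherwise
$\Pi(\qp)<0$. Then \eqref{eq:share} gives $Ty\le2Ty^*-m+\ku\qf$, so
\begin{align*}
\Pi(\qp)&=(m+\ka\qf)\,y-\ka\qf\ \le\ my\\
&\le T(y^*)^2-T(y-y^*)^2+\ku\qf\,y .
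\end{align*}
We check that $T(y-y^*)^2\ge\ku\qf\,y$ under both alternatives of
\eqref{eq:off}. If $y\le\ku\qf/T\le1/9$, then $y^*\ge1/3$ gives
\[
T(y-y^*)^2\ge4T/81>\ku\qf\,y .
\]
If $1-y\le\ku\delta/T$, then \eqref{eq:mid} gives
$y-y^*\ge x^*-\ku\delta/T\ge(T-4\kappa\delta)/(3T)>0$, and hence
\[
T(y-y^*)^2\ge\frac{T-8\kappa\delta}{9}\ge\kappa\qf\ge\ku\qf\,y .
\]
No deviation is profitable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bench}]
By the first paragraph of Appendix~\ref{app:cont}, the payoffs are
$u\,x(0)$ and $v\,y(0)$. In an equilibrium NoN earns a positive amount,
because $v=t_N/2$ would. So $v>0$, and N also earns a positive amount,
because $u=t_{NoN}/2$ would. Thus both shares are positive, and the
first-order conditions \eqref{eq:foc} hold with $0$ in place of $g$. They
give $(u^*(0),v^*(0))$. Conversely, $0<x^*(0)<1$, and \eqref{eq:sq} with
$s=x^*(0)$ and $s=y^*(0)$ excludes all deviations from this pair.
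\end{proof}

\section{Proof of Theorems~\ref{thm:counter} and \ref{thm:none}}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Here $T=15$, $\delta=4$, and $I=[-5,5)$. At $(u,v)=(3,-2)$ we have
$g=\delta$, $x(\delta)=1/3$, and $\Pi(\delta)=100/15>0\ge\Pi(0)$. So $z=1$,
N earns $1$, and NoN earns $100/15$.

If NoN deviates to $v'$, then \eqref{eq:sq} gives
\begin{align*}
\Pi(0)&=v'\cl{(4-v')/15}\le4/15,\\
\Pi(\delta)&=(v'+12)\cl{(8-v')/15}\le100/15,\\
\Pi(\qp)&=(v'+15)\cl{(9-v')/15}-3\le99/15 .
\end{align*}
So NoN cannot gain.

If N deviates to $u'\ge0$, then $y(\delta)\ge7/15$ and $y(\qp)\ge8/15$.
Both $\Pi(\delta)=10\,y(\delta)$ and $\Pi(\qp)=13\,y(\qp)-3$ are positive,
while $\Pi(0)\le0$. Hence $z=1$. For $u'\le3$ we have $g=\delta$, and N
earns $u'(8-u')/15\le1$. For $u'>3$ we have $g=\qp$, and N earns
$u'\cl{(7-u')/15}\le49/60$. So N cannot gain.

Candidates (a)--(e) have $v=-9$, $-3$, $-4/3$, $0$, and $16/3$,
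respectively. None has $v=-2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:none}]
We go through the types of Theorem~\ref{thm:list}. Type (a) would need
$7\le9/4$, and type (d$'$) would need $\ka>\ku$. Type (b) has $n_N=19/60$,
whereas \eqref{eq:off} requires $n_N\le1/10$ or $n_N\ge4/5$. In type (c),
$u=25/12$ and NoN earns $245/144$. The deviation $v'=19/12$ gives
$\Delta p=-1/2<0=L$ and $y(\qp)=1$, so NoN earns at least
$\Pi(\qp)=264/144$.
\end{proof}

\end{document}
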